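# Weak Friction Accelerates: An Optimal Time-Invariant Dissipative Method for Min-max Optimization under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative Gradient Descent Ascent (DGDA) uses friction to stabilize saddle dynamics. We ask whether friction can also accelerate them, and whether a filter with more states would do better. We consider nonexpansive maps with an error bound of modulus $\sigma$, including reflected resolvents of convex-concave problems. Here the best guarantee known to us is the factor $1-0.184\sigma$ per iteration, to first order, of restarted Halpern iteration. We show that the DGDA update with constant friction of order $\sigma$ has factor $1-\varphi^{-5/2}\sigma\approx1-0.300\sigma$, where $\varphi$ is the golden ratio, if the solution set is a point or an affine subspace. For arbitrary solution sets we obtain $1-\sigma/5$. No restart is used, and both results have explicit gradient versions. For small $\sigma$ the first rate is exactly optimal: when the error bound is imposed along the iterates, no linear time-invariant method of any order is faster.

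## I. Introduction

Gradient descent ascent oscillates on min-max problems that lack strong convexity. Zheng, Loizou, You and Mallada [1], building on [2], remove the oscillations by coupling the iterate to a filtered copy of itself. On bilinear problems their DGDA method converges linearly, with complexity quadratic in the ratio of the extreme singular values.

The nonlinear counterpart of a smallest singular value is an error bound, which holds, for example, in linear programming. Under an error bound of modulus $\sigma$, averaged iterations need order $\sigma^{-2}$ steps per digit, and restarting reduces this to order $\sigma^{-1}$ [3]. The best constant known to us comes from restarting Halpern's iteration every $2e/\sigma$ steps [4]. Recent extensions rely on the same argument [5], [6].

We ask how much of this acceleration friction alone can provide. Our contributions are as follows.

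*1. Acceleration without restarts:* With suitably weak friction, the DGDA update has complexity of order $\sigma^{-1}$ on nonlinear problems. Its coefficients are constant, and it stores one extra vector.

*2. Better rates than the restart guarantee:* The convergence exponent improves by 63% for unique solutions and by 8.7% for arbitrary solution sets (Table I). The first rate is exact, and a scalar bilinear game attains it.

*3. Optimality of one friction state:* We prove a matching lower bound for all linear time-invariant (LTI) methods.

| Method or bound | Solution set | Exponent $r$ |
|---|---|---|
| Averaged iteration | arbitrary | $\sigma^2/8$ |
| Restarted Halpern [4] | arbitrary | $\sigma/(2e)\approx0.184\sigma$ |
| Theorem 2 | arbitrary | $0.2\sigma$ |
| Theorem 1 | point or affine | $\varphi^{-5/2}\sigma\approx0.300\sigma$ |
| Limit for LTI methods, error bound along the run (Theorem 4) | bound relative to one solution | $\varphi^{-5/2}\sigma$ |
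| Limit for span methods, global error bound (Proposition 5) | point | $2\sigma/\sqrt{27}\approx0.385\sigma$ |

*Table I. Errors decay as $\mathcal O(e^{-rk})$. The leading term of $r$ as $\sigma\to0$ is shown.*

*Outline:* Section II states the assumptions, and Section III presents the method and related work. Section IV contains the results, which Section V evaluates numerically. Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

Consider $\min_x\max_y f(x,y)$ with $f$ convex-concave and continuously differentiable. The saddle points are the zeros of the monotone operator $F=(\nabla_xf,-\nabla_yf)$. For any $h>0$, they are also the fixed points of the nonexpansive map $2(I+hF)^{-1}-I$.

We therefore work with an arbitrary nonexpansive map $T$ on a real Hilbert space, with fixed point set $Z^*\ne\emptyset$. This set is closed and convex. For a run $(z_k)$ of a method, write $u_k=z_k-Tz_k$. Nonexpansiveness gives
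$$\|u_j-u_k\|^2\le2\langle u_j-u_k,z_j-z_k\rangle,\qquad \|u_k\|^2\le2\langle u_k,z_k-z^*\rangle\quad(z^*\in Z^*).\tag{1}$$

**Assumption 1** (Error bound relative to one solution). There is $z^*\in Z^*$ with $\sigma\|z_k-z^*\|\le\|u_k\|$ for all $k$.

**Assumption 2** (Error bound relative to the solution set). $\sigma\operatorname{dist}(z_k,Z^*)\le\|u_k\|$ for all $k$.

As in [3], [5], the bound is only needed where the method goes. For linear programs, the primal-dual hybrid gradient map satisfies such a bound on every bounded set [4, Proposition 2].

## III. Weak-Friction Dissipative Algorithm

### A. Control Theory-Based Motivation

In complex notation, the DGDA flow for $f=\sigma xy$ is
$$\dot z=i\sigma z-\rho(z-\hat z),\qquad \dot{\hat z}=\rho(z-\hat z).$$
Its eigenvalues are $-\rho+i\sigma/2\pm\sqrt{\rho^2-\sigma^2/4}$. If $\rho\gg\sigma$, the two states move together and the decay exponent is only about $\sigma^2/(8\rho)$. If $\rho$ is comparable to $\sigma$, so is the exponent.

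The choice $\rho=1/2$ in [1] serves a different purpose: it offsets the energy injected by the explicit gradient step. A nonexpansive step injects none, so the friction can be tuned to the slow modes. The difficulty is to keep this gain for nonlinear maps, where eigenvalues are unavailable.

### B. Weak-Friction DGDA

Fix $\epsilon>0$ and $\theta\in(0,1)$, and put $\eta=1/(1+\epsilon)$. The method is
$$\hat z_{k+1}=\hat z_k+\theta(z_k-\hat z_k),\qquad z_{k+1}=\eta\,Tz_k+(1-\eta)\hat z_{k+1}.\tag{2}$$
The second equation can be written as
$$z_{k+1}=z_k-\eta u_k-\rho(z_k-\hat z_k),\qquad\rho=(1-\eta)(1-\theta).$$
Thus (2) is DGDA applied to $I-T$, with two friction coefficients $\rho$ and $\theta$ that may differ.

### C. Key Properties and Related Algorithms

Let $\hat z_0=z_0$. By convexity, $\|z_k-z^*\|\le\|z_0-z^*\|$ for every $z^*\in Z^*$, so an error bound on a bounded set suffices. If $Z^*$ is an affine subspace, (1) forces each $u_k$ to be orthogonal to it. All iterates then have the same projection onto $Z^*$, and Assumption 2 implies Assumption 1.

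**Differences with anchoring.** Halpern's iteration keeps $\hat z$ fixed and lets its weight decay, which gives $\|u_k\|\le2\operatorname{dist}(z_0,Z^*)/(k+1)$ [7]. Restarting this bound yields the exponent $\sigma/(2e)$. The fast extragradient method [8] is its explicit counterpart, and we adapt its predictor step. The energy $H$ in our proofs is a constant-weight form of the anchoring potential of [9]. The restart-free linear rates in [10], [11] assume contractivity or strong monotonicity.

**Differences with other moving anchors.** Alcala, Chow and Sunkula [12] move the anchor by gradient steps, add its distance from the solution to the potential, and prove sublinear rates. A slowly trailing anchor is used in experiments in [13]. The golden ratio algorithm [14] also averages iterates, but with a weight of order one, and its golden ratio plays a different role.

## IV. Convergence Analysis

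### A. Error Bound Relative to One Solution

Define
$$\theta_\sigma(\epsilon)=\frac{\epsilon(2+\epsilon)(\sigma^2-\epsilon^2)}{(1+\epsilon)\sigma^2+\epsilon^2},\qquad \theta_*(\sigma)=\max_{0\le\epsilon\le\sigma}\theta_\sigma(\epsilon).\tag{3}$$

**Theorem 1** (Exact accelerated rate). *Let $0<\sigma\le1/2$, $\epsilon\in[\sigma/3,2\sigma/3]$ and $\theta=\theta_\sigma(\epsilon)$. There is an absolute constant $c$ such that every run of (2) satisfying Assumption 1 obeys*
$$\sigma\|z_k-z^*\|\le\|u_k\|\le c\,(1-\theta)^{k/2}\big(\|u_0\|+\sigma\|z_0-\hat z_0\|\big).$$
*The factor $\sqrt{1-\theta}$ is attained when $T$ is the planar rotation by $2\arcsin(\sigma/2)$.*

The proof is in Appendix A. This rotation is the reflected resolvent of a scalar bilinear game, so no nonlinear problem has a worse rate than the motivating example of [1].

Uniformly for $t\in[0,1]$,
$$\theta_\sigma(t\sigma)=2\sigma\,\frac{t(1-t^2)}{1+t^2}+\mathcal O(\sigma^2).$$
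The leading term has its unique maximum at $t=\varphi^{-3/2}\approx0.486$, where $\varphi=(1+\sqrt5)/2$. For small $\sigma$, Theorem 1 therefore covers the maximizer in (3) and gives the factor
$$\sqrt{1-\theta_*(\sigma)}=1-\varphi^{-5/2}\sigma+\mathcal O(\sigma^2).\tag{4}$$
Requiring $\rho=\theta$, as in [1], costs little. It corresponds to $t\to1/\sqrt3$ and the exponent $\sigma/\sqrt{12}\approx0.289\sigma$.

### B. Arbitrary Solution Sets

**Theorem 2** (General error bound). *Let $0<\sigma\le1$, $\epsilon=2\sigma/5$, $\theta=4\epsilon/3$ and $\hat z_0=z_0$. Every run of (2) satisfying Assumption 2 obeys*
$$\sigma\operatorname{dist}(z_k,Z^*)\le\|u_k\|\le3\,(1+2\sigma/5)^{-k/2}\|u_0\|.$$

The proof is in Appendix B. We do not claim that the constant $1/5$ is optimal.

### C. Explicit Gradient Implementation

Let $F$ be monotone and $L$-Lipschitz, with zero set $Z^*\neq\emptyset$ and $\|F(w)\|\ge\mu\operatorname{dist}(w,Z^*)$ for all $w$. Put $G=F/L$ and $T=2(I+G/2)^{-1}-I$.

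At $z=w+G(w)/2$ we have $z-Tz=G(w)$, so $T$ can be evaluated there without a resolvent. By the triangle inequality, $T$ has an error bound with $\sigma=2\mu/(2L+\mu)$.

Given $z_k=w_k+G(w_k)/2$ and $\hat z_k$, let $(z',\hat z')$ be the output of (2), and set
$$\begin{aligned}w_{k+1/2}&=z'-p_k/2,& w_{k+1}&=z'+p_k/2-G(w_{k+1/2}),\\ z_{k+1}&=w_{k+1}+G(w_{k+1})/2,&\hat z_{k+1}&=\hat z'-\chi\,(z_{k+1}-z').\end{aligned}\tag{5}$$

**Theorem 3** (Two gradients per iteration). *Let $u_k=F(w_k)/L$. Under their respective hypotheses, the upper bounds of Theorems 1 and 2 hold for (5) with the following choices.*

- *For Theorem 1: $p_k=\eta u_k+\epsilon^2(z'-\hat z')$ and $\chi=0$.*
- *For Theorem 2: $p_k=\frac{2-\epsilon}{2+2\epsilon}u_k$ and $\chi=\frac{1+\epsilon}{2-\epsilon}$.*

The proof is in Appendix C. To leading order, the exponents are $0.300\,\mu/L$ and $0.2\,\mu/L$. Restarting the bound of [8] gives $0.184\,\mu/L$ at the same cost per iteration.

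On bilinear problems with $\kappa=L^2/\mu^2$, the complexity is of order $\sqrt\kappa$ per digit, against $\kappa$ in [1]. Methods specialized to bilinear games already attain $\sqrt\kappa$ [15]. Theorem 3 requires no linearity.

### D. Optimality

An *LTI method* is a recursion
$$\xi_{k+1}=A\xi_k+B\,Tz_k,\qquad z_k=C\xi_k,$$
where $\xi_k$ consists of finitely many vectors and the real matrices $A,B,C$ act blockwise. We require its transfer function $\tau(\zeta)=C(\zeta I-A)^{-1}B$ to satisfy $\tau(1)=1$, so that fixed points of $T$ are steady states. The method (2) is an example.

**Theorem 4** (One friction state is optimal). *There is $\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and every LTI method, there are a nonexpansive $T:\mathbb R^4\to\mathbb R^4$ and an initial state whose run satisfies Assumption 1 and*
$$\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\ge\sqrt{1-\theta_*(\sigma)}.$$

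The proof is in Appendix D. Theorems 1 and 4 match exactly, and not only to first order in $\sigma$.

Limits for LTI methods have been obtained for other problem classes by controller synthesis and analytic interpolation [16], [17]. Related constructions of worst-case trajectories appear in [18], [19]. Here the trajectory must satisfy the error bound together with every pairwise inequality (1), so that it comes from an actual nonexpansive map.

Theorem 4 does not cover time-varying methods, and its map need not satisfy the error bound away from the run. The next result shows that these two restrictions can cost at most a factor $1.29$ in the leading exponent. It uses a standard potential-theoretic argument [20], applied to games in [15], [21].

**Proposition 5.** *Let $\sigma=2\sin(\alpha/2)\in(0,1)$, with $0<\alpha<\pi/3$. There are a linear nonexpansive $T$, with $\|z-Tz\|\ge\sigma\|z\|$ for all $z$, and a unit vector $z_0$ such that every run with $z_{k+1}\in z_0+\operatorname{span}\{u_0,\dots,u_k\}$ satisfies, for all $k\ge1$,*
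$$\|z_k\|^{1/k}\ge\frac{\sin\frac{\pi(\pi-\alpha)}{3\pi+\alpha}}{\sin\frac{\pi(\pi+\alpha)}{3\pi+\alpha}}=1-\frac{2\sigma}{3\sqrt3}+\mathcal O(\sigma^2).$$

The proof is in Appendix E.

## V. Numerical Comparison

The table gives the asymptotic number of evaluations of $T$ per decimal digit for $\sigma=0.01$. The entries are rounded evaluations of the bounds, not simulations.

| Averaged iteration | Restarted Halpern | Theorem 2 | Theorem 1 | Proposition 5 (lower bound) |
|---|---|---|---|---|
| 184,000 | 1,250 | 1,154 | 766 | 597 |

## VI. Conclusion and Future Work

When its strength matches the error bound, the friction term of DGDA accelerates nonlinear problems and improves on the restart guarantee. Under Assumption 1 with small $\sigma$, additional filter states cannot improve its rate.

Two questions remain. First, our tuning needs a lower bound on $\sigma$, which adaptive restarts [4] do not, so a self-tuning friction law would be useful. Second, for general span methods under a global error bound with a unique solution, we have only located the optimal constant between $0.300$ and $0.385$.

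## References

[1] T. Zheng, N. Loizou, P. You, E. Mallada, "Dissipative gradient descent ascent method: A control theory inspired algorithm for min-max optimization," arXiv:2403.09090.

[2] P. You, E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714.

[3] D. Applegate, O. Hinder, H. Lu, M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," arXiv:2105.12715.

[4] H. Lu, J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144.

[5] B. Liu, J. Cao, W. Yin, Z. Wen, "Restarted reflected Halpern acceleration for augmented primal-dual methods," arXiv:2606.16552.

[6] L. Ding, H. Lu, J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054.

[7] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

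[8] S. Lee, D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," NeurIPS, 2021.

[9] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," COLT, 2020.

[10] J. Park, E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," ICML, 2022.

[11] J. J. Suh, J. Park, E. K. Ryu, "Continuous-time analysis of anchor acceleration," arXiv:2304.00771.

[12] J. K. Alcala, Y. T. Chow, M. Sunkula, "Moving anchor extragradient methods for smooth structured minimax problems," arXiv:2308.12359.

[13] S. Sokota et al., "A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games," ICLR, 2023.

[14] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, 2020.

[15] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, "Accelerating smooth games by manipulating spectral shapes," AISTATS, 2020.

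[16] L. Lessard, P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," arXiv:1904.09046.

[17] I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović, "Automated algorithm design via Nevanlinna-Pick interpolation," arXiv:2509.21416.

[18] B. Van Scoy, L. Lessard, "Integral quadratic constraints: Exact convergence rates and worst-case trajectories," arXiv:1903.07668.

[19] S. Pokutta, B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125.

[20] T. A. Driscoll, K.-C. Toh, L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, 1998.

[21] H. Shugart, J. M. Altschuler, "Min-max optimization is strictly easier than variational inequalities," preprint, 2025.

## Appendix

We drop the index $k$ and mark the index $k+1$ by $+$. Put
$$d=z-\hat z,\qquad Q=1-\theta,\qquad H=\|u\|^2+2\epsilon\langle u,d\rangle.$$
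The update (2) gives $d^+=\eta(Qd-u)$ and $z^+-z=-u-\epsilon d^+$. Inserting these into (1) yields
$$H^+\le\|u\|^2+2\epsilon\langle u,d^+\rangle=(1-2\epsilon\eta)\|u\|^2+2\epsilon\eta Q\langle u,d\rangle.\tag{6}$$
We also write $s=(1+\epsilon)^2-1$ and $b=s-(1+\epsilon)\theta$. Rearranging (3) gives
$$\theta\ge\theta_\sigma(\epsilon)\iff\epsilon^2(s+\theta)\ge b\sigma^2,\tag{7}$$
and equality on one side is equivalent to equality on the other.

### A. Proof of Theorem 1

Translate so that $z^*=0$. Equality holds in (7). Hence $\epsilon,s,\theta,b$ all lie between positive absolute multiples of $\sigma$. Moreover $\theta\le2\epsilon\le2/3$, so $Q\ge1/3$. The symbol $\lesssim$ hides absolute constants.

Set
$$N=2\langle u,z\rangle-\|u\|^2\ge0,\qquad E=\|u\|^2-\sigma^2\|z\|^2\ge0,$$
and define the storage function
$$V=H-\gamma\|d\|^2+\beta\|\hat z\|^2,\qquad\gamma=\epsilon^2(1+\epsilon),\qquad\beta=\epsilon^2\eta(s+\theta)/\theta.$$

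*Step 1: dissipation.* From (6) and (2),
$$\begin{aligned}H^+-QH&\le(\theta-2\epsilon\eta)\|u\|^2-2\epsilon^2\eta Q\langle u,d\rangle,\\
-\gamma(\|d^+\|^2-Q\|d\|^2)&=\epsilon^2\eta\big(-\|u\|^2+2Q\langle u,d\rangle+Q(s+\theta)\|d\|^2\big),\\
\beta(\|\hat z^+\|^2-Q\|\hat z\|^2)&=\epsilon^2\eta(s+\theta)\big(\|z\|^2-Q\|d\|^2\big).\end{aligned}$$
Adding these and using (7), we obtain
$$V^+-QV\le-\eta bE\le0.\tag{8}$$

*Step 2: positivity.* Let $g=u-\epsilon(1+\epsilon)z-(\epsilon\eta sQ/\theta)\hat z$. Then
$$sQ\,V=(1+\epsilon)\theta\|g\|^2+\epsilon(s+\theta)N+(1+\epsilon)bE.$$
To check this identity, substitute $d=z-\hat z$ and compare coefficients, using (7) and $s+\theta-(1+s)\theta=sQ$. Consequently,
$$\|g_k\|^2+\sigma N_k+E_k\lesssim V_k\le Q^kV_0.\tag{9}$$

*Step 3: decay of the state.* Expanding $\hat z^+=Q\hat z+\theta z$ gives
$$\|\hat z^+\|^2-Q^2\|\hat z\|^2=\frac{\theta^2}{\epsilon\eta s}\Big[N+E-2\langle g,z\rangle-\delta\|z\|^2\Big],$$
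where
$$\delta=2\epsilon(1+\epsilon)-\sigma^2-\epsilon\eta s\ge2\epsilon-\sigma^2\ge\sigma/6.$$
The bracket is at most $N+E+6\|g\|^2/\sigma\lesssim V/\sigma$, and its prefactor is $\lesssim1$. Since $\sum_{j<k}Q^{2(k-1-j)}Q^j\le Q^{k-1}/\theta$, it follows that
$$\sigma^2\|\hat z_k\|^2\lesssim Q^k(\sigma^2\|\hat z_0\|^2+V_0).\tag{10}$$

Assumption 1 gives $\epsilon(1+\epsilon)\|z\|\le\frac89\|u\|$. The definition of $g$ then gives $\|u\|\lesssim\|g\|+\sigma\|\hat z\|$. Also $\sigma\|\hat z_0\|\le\|u_0\|+\sigma\|d_0\|$, so $V_0\lesssim(\|u_0\|+\sigma\|d_0\|)^2$. The upper bound now follows from (9) and (10).

*Step 4: exactness.* For the rotation, (6) is an equality and $E=0$. Thus $V_k=Q^kV_0$, with $V_0>0$ if $\hat z_0=z_0\ne0$. If $z_k$ were $o(Q^{k/2})$, then so would be $u_k$ and $\hat z_k$. This would give $V_k=o(Q^k)$, a contradiction. ∎

### B. Proof of Theorem 2

Here $\epsilon\le2/5$. Let $v=\hat z+\frac{1+\epsilon}3d$ and $D=\operatorname{dist}(v,Z^*)$. Then $v^+=\bar z-u/3$, where
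$$\bar z=z-\tfrac23Qd=av+(1-a)z,\qquad a=\frac{Q}{1-\epsilon/2}\in(0,1).$$
Apply the second inequality of (1) at the projection of $\bar z$ onto $Z^*$. This gives
$$(D^+)^2\le\operatorname{dist}(\bar z,Z^*)^2+\tfrac49Q\langle u,d\rangle-\tfrac29\|u\|^2.$$
Direct computation shows that
$$0<\frac{(1-a)^2}{1-a^2/\eta}=\frac{25\epsilon}{24+41\epsilon-64\epsilon^2}\le\frac{25\epsilon}{24}=\frac{2\sigma^2}{9\theta}.$$
By convexity of the distance, Assumption 2 and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(\bar z,Z^*)^2\le\Big(aD+\frac{1-a}\sigma\|u\|\Big)^2\le\eta D^2+\frac{2}{9\theta}\|u\|^2.$$
Put $S=\|u\|^2+2\theta\langle u,d\rangle$. These estimates and (6) become
$$(D^+)^2-\eta D^2\le\frac{2Q}{9\theta}S,\qquad H^+-\eta H\le-\epsilon\eta S.$$
Hence $W=H+\beta'D^2$, with $\beta'=6\epsilon^2\eta/Q$, satisfies $W^+\le\eta W$.

Since $0.65\le(1+\epsilon)Q\le1$, we have $6\epsilon^2\le\beta'\le\frac32\sigma^2$. Thus $W_0\le\frac52\|u_0\|^2$. By (1),
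$$\langle u,d\rangle=\tfrac3{2-\epsilon}\langle u,z-v\rangle\ge-2\|u\|D.$$
Therefore $W\ge\|u\|^2-4\epsilon\|u\|D+6\epsilon^2D^2\ge\|u\|^2/3$, and $\|u_k\|^2\le\frac{15}2\eta^k\|u_0\|^2$. ∎

### C. Proof of Theorem 3

Let $e=z^+-z'$, $d'=z'-\hat z'$ and $\bar u=G(w_{k+1/2})$. By (5),
$$w_{k+1}-w_{k+1/2}=p-\bar u,\qquad e=(u^++p)/2-\bar u.$$
Since $G$ is 1-Lipschitz,
$$2\langle e,u^+-p\rangle=\|u^+-\bar u\|^2-\|p-\bar u\|^2\le0.\tag{11}$$
Now $z^+-z=-u-\epsilon d'+e$ and $d^+=d'+(1+\chi)e$. In place of (6), inequality (1) gives
$$H^+\le\|u\|^2+2\epsilon\langle u,d'\rangle+2\langle e,(1+\epsilon+\epsilon\chi)u^+-u\rangle.$$

For Theorem 1 we have $\hat z^+=\hat z'$. Including the change in $-\gamma\|d^+\|^2$, the bound on $V^+$ acquires the extra term
$$2(1+\epsilon)\langle e,u^+-p\rangle-\gamma\|e\|^2.$$
This is nonpositive by (11), so (8) still holds. Steps 2 and 3 do not use the update of $z$.

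For Theorem 2, the choice of $\chi$ makes $v^+$ independent of $e$. The bound on $H^+$ acquires the extra term $2\frac{2+2\epsilon}{2-\epsilon}\langle e,u^+-p\rangle\le0$. The rest of Appendix B is unchanged. ∎

### D. Proof of Theorem 4

We construct a run from two decaying rotations. The following lemma reduces all of its pairwise constraints to the constraint between consecutive iterates.

**Lemma 6.** *Let $0<r\le1/20$, $0\le\omega_1\le8r/3$, $\omega_1\le\omega_2\le\pi$ and $\zeta_j=e^{-r+i\omega_j}$. Then, for all $n\ge1$,*
$$\frac{|1-\zeta_2^n|}{|1-\zeta_2|}\le\frac{|1-\zeta_1^n|}{|1-\zeta_1|}.$$

*Proof.* By continuity, assume $0<\omega_1<\omega_2$. The claim is $R_2\le R_1$, where
$$R_j=\frac{\cosh nr-\cos n\omega_j}{\cosh r-\cos\omega_j}.$$
Put $\omega_\pm=(\omega_2\pm\omega_1)/2$. The number $R_2$ is a weighted mean of $R_1$ and
$$S=\frac{\cos n\omega_1-\cos n\omega_2}{\cos\omega_1-\cos\omega_2}=\frac{\sin n\omega_+}{\sin\omega_+}\,\frac{\sin n\omega_-}{\sin\omega_-}\le n\frac{|\sin n\omega_+|}{\sin\omega_+}.$$
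It suffices to show $S\le R_1$. Note that $\omega_+\in[\omega_1,\pi-\omega_1]$, and put $y=n\omega_1$.

*Case $y\le\pi/2$.* The Chebyshev polynomial $P_n$ is convex on $[\cos\frac\pi{2n},\infty)$. So the function $|\sin n\omega|/\sin\omega=|P_n'(\cos\omega)|/n$ is nonincreasing on $(0,\frac\pi{2n}]$. On $[\frac\pi{2n},\frac\pi2]$ it is at most its value $1/\sin\frac\pi{2n}$ at the left endpoint, and it is symmetric about $\pi/2$. Hence $S\le P_n'(\cos\omega_1)$. By convexity, this is at most the slope of the chord of $P_n$ from $\cos\omega_1$ to $\cosh r$, which is $R_1$.

*Case $y\ge\pi/2$.* Since $\omega_1\le2/15$, we have $S\le n/\sin\omega_1\le1.004\,n^2/y$. Also $\cosh r-\cos\omega_1\le1.001(r^2+\omega_1^2)/2$.

The quotient $2(\cosh x-\cos y)/(x^2+y^2)$ increases with $x>0$. Indeed, it is the mean, with weights $x^2$ and $y^2$, of the increasing function $2(\cosh x-1)/x^2\ge1$ and of $2(1-\cos y)/y^2\le1$. Since $nr\ge3y/8$,
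$$R_1\ge\frac{128\,n^2}{1.001\cdot73\,y^2}\Big(\cosh\frac{3y}8-\cos y\Big).$$
Thus $R_1\ge1.007\,n^2/y\ge S$, provided that
$$\cosh(3y/8)-0.575y\ge\cos y\qquad(y\ge\pi/2).$$
The left side is convex. Its tangents at $y=8/3$ and $y=16/3$ show that it exceeds both $0.36-0.135y$ and $0.785y-3.5$. The first line dominates $\cos y$ on $[\pi/2,4]$, because it does so at the endpoints and the cosine is convex there. On $[4,\infty)$, the function $0.785y-3.5-\cos y$ has its minimum at $2\pi-\arcsin0.785$, where it exceeds $0.1$. ∎

Now fix $\theta=\theta_*(\sigma)$ and $q=\sqrt Q=e^{-r}$. We may assume that $(A,B,C)$ is minimal, since every input-output trajectory of a minimal realization is also one of the original. If $\tau$ has a pole in $|\zeta|\ge q$, then $T=0$ and a suitable initial state prove the theorem. Assume from now on that it has none.

For $v\in\mathbb C$ define
$$N(v)=|v|^2-1,\qquad E(v)=|v-1|^2-\sigma^2|v|^2.$$
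Both functions are convex and are nonpositive at $v=1$.

Suppose that $N(\tau(\zeta))\ge0$ and $E(\tau(\zeta))\ge0$ for some $|\zeta|=q$. Then multiplication by $1/\tau(\zeta)$ is nonexpansive and satisfies the error bound. The state $\xi_0=(\zeta I-A)^{-1}B$ gives the run $z_k=\tau(\zeta)\zeta^k$, as required. We may therefore assume
$$\min\{N(\tau(\zeta)),E(\tau(\zeta))\}<0\qquad\text{for all }|\zeta|=q.\tag{12}$$

*Step 1: a comparison family.* Let $\epsilon_0$ be the positive root of $b=0$, with $b$ viewed as a function of $\epsilon$. For small $\sigma$, we have $\epsilon_0<\sigma<q$. For $\epsilon\in[\epsilon_0,\sigma]$, the transfer function of (2) satisfies
$$\tau_\epsilon(\zeta)=\frac{\eta(\zeta-Q)}{\zeta(\zeta-1+\eta\theta)},\qquad\tau_\epsilon(\zeta)-1=-\frac{(\zeta-1)(\zeta-\eta Q)}{\zeta(\zeta-1+\eta\theta)}.$$
Its poles lie in $|\zeta|<q$, because $\epsilon<q$.

On $|\zeta|=q$, put $X=|\zeta-1|^2$. Then $|\zeta-Q|^2=QX$ and $2\operatorname{Re}(\zeta-1)=-\theta-X$, which give
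$$X\big(1-|\tau_\epsilon|^{-2}\big)=\epsilon\theta^2-bX,\qquad|1-\tau_\epsilon^{-1}|^2=\epsilon(\epsilon+\theta)+(1+\epsilon)X.\tag{13}$$
Define $\Lambda=(1+\epsilon)XN+bE$. This function is also convex and nonpositive at $1$. By (13), (7) and the maximality of $\theta_*$,
$$\Lambda(\tau_\epsilon(\zeta))=|\tau_\epsilon(\zeta)|^2\big(\epsilon^2(s+\theta)-b\sigma^2\big)\ge0.\tag{14}$$

*Step 2: contact points.* For $\lambda\in[0,1]$, the function $h_\lambda=\tau_\epsilon-1-\lambda(\tau-1)$ is holomorphic on $\{|\zeta|\ge q\}\cup\{\infty\}$. In this region $h_0$ has only the simple zero $\zeta=1$, while $h_1$ vanishes at both $1$ and $\infty$. By the argument principle, some $h_\lambda$ with $\lambda>0$ vanishes on the circle:
$$\tau_\epsilon(\zeta)=(1-\lambda)+\lambda\tau(\zeta),\qquad\zeta=qe^{i\omega}.$$
By conjugation, take $\omega\in[0,\pi]$. Call such a $\zeta$ a *contact* for $\epsilon$. By convexity, if any of $N,E,\Lambda$ is nonnegative at $\tau_\epsilon(\zeta)$, it is also nonnegative at $\tau(\zeta)$.

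Call the contact *low* if $E(\tau_\epsilon(\zeta))\le0$, and *high* if $E(\tau_\epsilon(\zeta))\ge0$. By compactness, the parameters $\epsilon$ with a low contact and those with a high contact form two closed sets. These sets cover $[\epsilon_0,\sigma]$.

At $\epsilon=\sigma$, every contact is high by (13). At $\epsilon=\epsilon_0$, inequality (14) gives $N(\tau_\epsilon)\ge0$, so a high contact would contradict (12). By connectedness, some $\epsilon>\epsilon_0$ has both a low contact $\zeta_1$ and a high contact $\zeta_2$. Fix this $\epsilon$, for which $b>0$.

*Step 3: location of the contacts.* The quantity $X=(1-q)^2+4q\sin^2(\omega/2)$ increases with $\omega$. By (13), we get $\omega_1\le\omega_2$ and $X_1\le\sigma^2-\epsilon_0(\epsilon_0+\theta)$.

As $\sigma\to0$, (4) gives $\sigma^2\sim\varphi^5r^2$, $\theta\sim2r$ and $\epsilon_0\sim r$. Hence
$$\omega_1^2\le(\varphi^5-4+o(1))\,r^2,$$
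where the $o(1)$ term depends only on $\sigma$. Since $\varphi^5-4<7.1<64/9$, Lemma 6 applies for all $\sigma$ below an absolute constant $\sigma_0$.

*Step 4: the run.* Write $N_j,E_j$ for the values of $N,E$ at $\tau(\zeta_j)$. At the low contact, (14) forces $N(\tau_\epsilon(\zeta_1))\ge0$, so $N_1\ge0$. At the high contact $E_2\ge0$, so $N_2<0$ by (12).

Put $c_1=-X_2N_2>0$ and $c_2=X_1N_1\ge0$. Then $\sum_jc_jX_jN_j=0$. By (14) and Step 2, $(1+\epsilon)X_jN_j+bE_j\ge0$ for both $j$. Therefore $\sum_jc_jE_j\ge0$.

In $\mathbb C^2=\mathbb R^4$ define
$$z_k=\big(\sqrt{c_j}\,\tau(\zeta_j)\zeta_j^k\big)_{j=1,2},\qquad\tilde z_k=\big(\sqrt{c_j}\,\zeta_j^k\big)_{j=1,2}.$$
By Lemma 6,
$$\|z_{k+n}-z_k\|^2-\|\tilde z_{k+n}-\tilde z_k\|^2=Q^kc_1c_2\left(\frac{|1-\zeta_1^n|^2}{X_1}-\frac{|1-\zeta_2^n|^2}{X_2}\right)\ge0.$$
Kirszbraun's theorem extends $z_k\mapsto\tilde z_k$ to a nonexpansive map $T$ on $\mathbb R^4$. By continuity, $T0=0$.

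The sequence $(z_k)$ is the run of the method on $T$ from the state $\xi_0=\big(\sqrt{c_j}(\zeta_jI-A)^{-1}B\big)_j$. It satisfies Assumption 1 with $z^*=0$, because
$$\|z_k-Tz_k\|^2-\sigma^2\|z_k\|^2=Q^k\sum_jc_jE_j\ge0.$$
Finally, $\|z_k\|=q^k\|z_0\|$, and $z_0\ne0$ because $c_1>0$ and $|\tau(\zeta_1)|\ge1$. ∎

### E. Proof of Proposition 5

Let $K=\{t\in\mathbb C:|t|\le1,\ |1-t|\ge\sigma\}$, and let $\Omega$ be its complement in the Riemann sphere. Let $g$ be the Green function of $\Omega$ with pole at $\infty$, and let $\nu$ be harmonic measure at $1$.

On $L^2(\nu)$, viewed as a real Hilbert space, let $T$ be multiplication by $t$ and let $z_0=1$. Since $\nu$ is supported in $K$, the map $T$ is nonexpansive and satisfies the global error bound.

The span condition gives $z_k=p(t)$ for a polynomial $p$ of degree at most $k$ with $p(1)=1$. The function $\log|p|-kg$ extends subharmonically to $\Omega$. Together with Jensen's inequality, this gives
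$$-k\,g(1)\le\int\log|p|\,d\nu\le\log\|z_k\|.$$

It remains to compute $g(1)$. The map $t\mapsto(t-e^{i\alpha})/(t-e^{-i\alpha})$ sends $\Omega$ to a sector of opening $(3\pi+\alpha)/2$. The images of $\infty$ and $1$ have modulus one and lie at angles $\alpha$ and $\pi$ from the same edge. The power $\ell=2\pi/(3\pi+\alpha)$ maps this sector to a half-plane, so
$$e^{-g(1)}=\frac{|e^{i\ell\pi}-e^{i\ell\alpha}|}{|e^{i\ell\pi}-e^{-i\ell\alpha}|}.$$
This is the stated ratio of sines. ∎
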